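# Retention versus Compression: The Exact Regret of Token Caches for In-Context Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Transformer remembers by retaining tokens, whereas a state-space model (SSM) remembers by rewriting a state. For in-context linear regression, the known memory gap between the two assumes that attention keeps a sliding window. We determine the gap when the model may choose its tokens by any rule. In dimension $p$, the optimal cumulative Bayes regret of a cache of $L>p$ tokens is $T^\gamma$ up to polylogarithmic factors, for an explicit exponent $\gamma$ of order $3^{-L}$. For $p=1$, it is $\gamma=2/(3^L+1)$. Bounded regret, which an SSM attains with a fixed state, takes $\Theta(p\log\log T)$ tokens. A fixed-depth Transformer whose only memory is a bounded key–value cache incurs polynomial regret, at any width and precision. The main tool is a distribution-free inequality: up to logarithms, $L$ adaptively chosen tokens retain at most an $n^{-3^{-L}}$ fraction of the Fisher information in $n$ observations.

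## 1 Introduction

A sequence model with bounded memory must forget. An SSM does so by overwriting its state. A Transformer does so by evicting cache entries, which it cannot alter once they are written.

Arda, Cayci and Eryilmaz (2026) compare the two mechanisms by their cumulative Bayes regret on in-context regression. Fixed-depth attention needs a window of $\Omega(\sqrt T)$ tokens for $O(\sqrt T)$ regret (their Proposition 3), while an SSM of fixed size attains even $O(1)$ regret (their Appendix E.2). A window, however, is only one eviction rule, and practical caches choose what to keep from the data (Zhang et al., 2023; Oren et al., 2024).

Existing arguments do not reach such rules. Receptive-field bounds fail because a discarded token influences which other tokens survive. Counting bits fails because $O(p)$ positions already have room for an accurate estimate.

**Contributions.** We optimize over all eviction rules and all readouts. Three cases give the following lessons.

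- **Retained information: no bounded cache matches a recurrent state.** Case 1 bounds the information in a cache for arbitrary independent tokens. It yields regret $T^{\Omega(1)}$ for Transformers of any fixed depth and cache size.
- **Fixed caches: each token divides the regret exponent by about three.** Case 2 determines the optimal exponent for every $p$ and every $L>p$. Already $p+1$ tokens beat the $\sqrt T$ rate.
- **Bounded regret: a state coordinate is worth $\log\log T$ tokens.** Case 3 shows that $\Theta(p\log\log T)$ tokens are necessary and sufficient for $O(1)$ regret.

**Related work.** Remembering observations (Robbins, 1956) and remembering a finite statistic (Cover, 1969) are the two classical models of limited memory. The second has received most of the attention; see Berg et al. (2024) and, recently, Wu et al. (2026).

The closest model to ours is that of Immorlica et al. (2024), in which every observation must be deleted within $L$ rounds. There, $L=\mathrm{poly}(p,\log(1/\varepsilon))$ suffices for error $\varepsilon$, and mean estimation needs nearly $p\log(1/\varepsilon)$. We limit only the number of observations, which lowers the requirement exponentially and calls for different lower bounds.

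Our proofs borrow three ideas. Lemma 1 applies to a Doob martingale the two potentials, second moment and spread, that Paterson et al. (2009) used for the maximum overhang problem. The resulting exponent $1/3$ is known for small-width branching programs (Braverman, Garg and Zamir, 2021). The floor in Case 3 sums information over time scales, following Braverman, Garg and Woodruff (2020). Our constructions encode values in arrival times, as timing channels do (Anantharam and Verdú, 1996).

## 2 Setup

**Data-generating process.** We use the regression problem of Arda et al. in whitened coordinates:
$$y_t=x_t^\top\theta+\epsilon_t,\qquad \theta\sim\mathcal N(0,\Sigma),\quad x_t\sim\mathcal N(0,I_p),\quad \epsilon_t\sim\mathcal N(0,\sigma^2).$$
All variables on the right are independent, $\Sigma\succ0$ and $\sigma>0$. Constants $C$ depend only on $p,\Sigma,\sigma$ and may change between lines. We take $T$ large, use natural logarithms, and write $\ell=\lceil\log T\rceil$.

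**Bayes regret.** A predictor $g_t$ of $y_{t+1}$ has regret $\mathrm{Reg}_T(g)=\sum_{t\le T}\mathbb E(g_t-g_t^{\rm Bayes})^2$. The regret of a class is the infimum over its members. The *implicit belief* of $g$ is $\hat\theta_t=\mathbb E[x_{t+1}g_t\mid x_{1:t},y_{1:t}]$. Let $\hat\theta_t^{\rm Bayes}$ be the posterior mean and put $\mathcal E=\sum_{t\le T}\mathbb E\|\hat\theta_t-\theta\|^2$. Arda et al. (Appendix E.1) show that
$$\mathrm{Reg}_T(g)\ \ge\ \sum_{t\le T}\mathbb E\|\hat\theta_t-\hat\theta_t^{\rm Bayes}\|^2\ =\ \mathcal E-p\sigma^2\log T+O(1),\tag{1}$$
with equality when $g_t=x_{t+1}^\top\hat\theta_t$.

### 2.1 Cache classes

**Token caches $(\mathcal F_{\rm cache}(L))$.** The memory $S_t$ consists of a set $J_t$ of positions and the tokens $(x_s,y_s)$ for $s\in J_t$, where
$$J_0=\varnothing,\qquad J_t\subseteq J_{t-1}\cup\{t\},\qquad |J_t|\le L.$$
The eviction rule selects $J_t$ as any measurable function of $(t,S_{t-1},x_t,y_t)$. The prediction is any measurable function of $(t,S_t,x_{t+1})$. A cache with $b$ *side bits* also keeps a freely rewritable $b$-bit string.

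**Transformers with eviction $(\mathcal F_{\rm evict}(D,L,b))$.** Each of $D$ layers caches at most $L$ entries with their positions. The entry created at position $t$ is any function of $t$, the input $z_t=(x_{t+1},y_t,x_t)$, and the entries cached in lower layers. The readout and the eviction rule may use $t$, $z_t$, all cached entries, and $b$ side bits.

**Remark 1 (Scope).** Width, precision and computation are unrestricted. Our lower bounds hold even if all past regressors are available for free. We allow a random seed; fixing the best seed lets the lower bounds assume determinism. Merging entries or accumulating real-valued attention scores creates a recurrent state, which is covered only if it fits in the side bits.

## 3 Case 1: retained information

An SSM can accumulate a sum of evidence exactly. We first ask how much of such a sum a cache can know.

**Theorem 1 (Retention ceiling).** *Let $\zeta_1,\dots,\zeta_n$ be independent tokens with arbitrary laws, and let $\varphi_t(\zeta_t)$ be centered and bounded by $1$. For an absolute constant $C_0$, every cache of $L\ge1$ tokens satisfies*
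$$\operatorname{Var}\Big(\mathbb E\Big[\sum_{t\le n}\varphi_t(\zeta_t)\,\Big|\,S_n\Big]\Big)\le C_0^{L}(\log 2n)^{2/3}\,n^{1-3^{-L}}.$$
*With $b$ side bits, the bound holds with $L+1$ in place of $L$ and an extra factor $2^{2b/3}$.*

When $\varphi_t$ is the score of a parametric model, the left side is the Fisher information of the cache. The theorem therefore also applies to nonconjugate problems, such as logistic regression with bounded regressors. For our testbed, its proof gives the following floor.

**Corollary 1 (Floor at every depth).** *For all $D,L$ there is $c>0$ such that*
$$\mathrm{Reg}_T(\mathcal F_{\rm evict}(D,L,b))\ge c\,2^{-2b/3}\,T^{\delta}(\log T)^{-3}-C\log T,\qquad \delta=3^{-(L+1)^D-1}.$$

**Architectural lessons.** The SSM's advantage is not an artifact of sliding windows. At fixed depth and cache size, regret is polynomial under every eviction rule, even with $o(\log T)$ bits of recurrent state.

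## 4 Case 2: fixed caches

We next determine the exponent for token caches. Put $m=\lfloor(p-1)/2\rfloor$ and
$$\gamma=\gamma(L,p)=\frac{p+1-2m}{3^{L-m}+p}.$$
The numerator is $2$ for odd $p$ and $3$ for even $p$.

**Theorem 2 (Eviction floor).** *For every $L>p$,*
$$\mathrm{Reg}_T(\mathcal F_{\rm cache}(L))\ge T^\gamma(\log T)^{-C}-C\log T.$$

**Proposition 1 (Matching construction).** *For every $L>p$,*
$$\mathrm{Reg}_T(\mathcal F_{\rm cache}(L))\le T^\gamma(\log T)^{C}.$$

Both bounds are uniform in $L$. Hence polylogarithmic regret is attainable if and only if $3^L=\Omega(\log T/\log\log T)$.

**Architectural lessons.** For $p=1$, two, three and four tokens give regret exponents $1/5$, $1/14$ and $1/41$. For every $p$, a cache of $p+1$ tokens has $\gamma\le1/5$. The memory gap at the $\sqrt T$ rate thus disappears under adaptive eviction.

This also holds under the positional routing of Arda et al., where $y_t$ pairs with $x_{t-K}$. Our construction reads only the positions of old tokens, so it can run on the tokens that leave an additional buffer of length $K$.

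The exponent reflects the time needed to write. A position can encode one of $M$ values, but the right position takes $M$ steps to arrive. A cache that uses one observation in every $T^\gamma$ can give its fastest token a range of $T^\gamma$. That token absorbs the fluctuations of $T^{2\gamma}$ observations, so the next token can wait $T^{3\gamma}$ steps, and so on. Together the tokens must hold $p$ belief coordinates and one running sum, each with about $T^{(1-\gamma)/2}$ values. This gives
$$\sum_{k=0}^{L-1}\min\{3^k\gamma,1\}=\frac{(p+1)(1-\gamma)}2,\tag{2}$$
and Theorem 2 shows that no other use of the tokens does better.

## 5 Case 3: bounded regret

Proposition 1 skips observations and updates one coordinate at a time. Bounded regret requires using almost all the evidence in all directions, so the dimension now multiplies the cache size.

**Theorem 3 (Efficiency floor).** *If $\mathrm{Reg}_T(\mathcal F_{\rm cache}(L_T))=o(\log T)$, then $L_T\ge(p/2-o(1))\log\log T$.*

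**Proposition 2 (Bounded-regret construction).** *For an absolute constant $C_1$, a cache of $C_1p\log\log T$ tokens attains $\mathrm{Reg}_T=O(1)$.*

**Architectural lessons.** The construction simulates a recurrent model with $p$ additive state coordinates, using $O(\log\log T)$ tokens for each. Theorem 3 shows that this exchange rate is optimal up to a constant.

## 6 Conclusion

With the best eviction rule, retention costs $\Theta(p\log\log T)$ tokens to match a recurrent state, and a fixed cache of $L>p$ tokens has regret exponent exactly $\gamma(L,p)$. We do not determine the exponent for $L\le p$ or its sharp dependence on depth. Our constructions are representational, and we make no claim that training finds them.

## References

- V. Anantharam and S. Verdú. Bits through queues. *IEEE Trans. Inf. Theory*, 1996.
- E. Arda, S. Cayci and A. Eryilmaz. A comparative analysis of attention versus state-space models for in-context learning. arXiv:2609.32341, 2026.
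- T. Berg, O. Ordentlich and O. Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225, 2024.
- M. Braverman, S. Garg and D. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.
- M. Braverman, S. Garg and O. Zamir. Tight space complexity of the coin problem. *FOCS*, 2021.
- T. Cover. Hypothesis testing with finite statistics. *Ann. Math. Statist.*, 1969.
- N. Immorlica, B. Lucier, M. Mobius and J. Siderius. Online algorithms with limited data retention. arXiv:2404.10997, 2024.
- M. Oren et al. Transformers are multi-state RNNs. *EMNLP*, 2024.
- M. Paterson, Y. Peres, M. Thorup, P. Winkler and U. Zwick. Maximum overhang. *Amer. Math. Monthly*, 2009.
- H. Robbins. A sequential decision problem with a finite memory. *PNAS*, 1956.
- Z. Wu, Z. Wang and M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.
- Z. Zhang et al. H$_2$O: heavy-hitter oracle for efficient generative inference of large language models. *NeurIPS*, 2023.

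---

**Guide to the proofs.** Appendix A bounds the martingale variation of a finite program and reduces caches to such programs. Appendix B refines that bound by counting the states available to each $\theta$, then gives the matching construction. Appendix C treats bounded regret.

## A Case 1: full statements and proofs

### A.1 Programs and their variation

An *$(L,w)$-program* of length $n$ reads independent uniform signs $\omega_1,\dots,\omega_n$. Its state is a pair $(J,\lambda)$, where $J$ is a set of at most $L$ positions and $\lambda$ is one of $w$ labels. Initially $J=\varnothing$. At step $t$, as a function of $t$, its state and $\omega_t$, it does one of the following:

- it keeps its state;
- it moves to a state $(J',\lambda')$ with $t\in J'\subseteq J\cup\{t\}$;
- it halts with a real output $f$.

It halts by step $n$.

A *node* $u$ is a step $t$ together with a state held before that step. Let $P(u)$ be the probability of visiting it. Put $h_t=\mathbb E[f\mid\omega_{1:t}]$. At node $u$, we have $h_t-h_{t-1}=\omega_t\Delta_u$ for a number $\Delta_u$.

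Call $u$ a *decision* if at least one sign changes the state or halts. At other nodes, $\Delta_u=0$. A noninitial state can be entered only at time $\max J$, so the decisions of a state are met in a fixed order. The state survives each with probability at most $1/2$. In particular, from any moment, the current state visits at most two further decisions in expectation.

For a set $\mathcal S$ of states, let $V(\mathcal S)=\sum_uP(u)|\Delta_u|$, summed over the decisions of states in $\mathcal S$. Write $V$ when $\mathcal S$ contains every state. For fixed $w$, let $A_L(n)$ be the supremum of $V/\operatorname{sd}(f)$ over programs of length at most $n$, with $0/0=0$.

**Lemma 1 (Cube-root bound).** *For every set $U$ of nodes,*
$$\sum_{u\in U}P(u)|\Delta_u|\le\operatorname{sd}(f)\,\min\Big\{\Big(\sum_{u\in U}P(u)\Big)^{1/2},\ (\sqrt2\,|U|)^{1/3}\Big\}.$$

*Proof.* Orthogonality of the increments gives $\sum_uP(u)\Delta_u^2=\operatorname{Var}f$. Cauchy–Schwarz then gives the first bound.

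Let $h'$ and $f'$ come from an independent run. Then $|h_t-h_t'|$ is a submartingale. When both runs are at $u$, it rises from $0$ to conditional mean $|\Delta_u|$. Therefore
$$\sum_uP(u)^2|\Delta_u|\le\mathbb E|f-f'|\le\sqrt2\operatorname{sd}(f).$$
Apply Hölder's inequality to $P|\Delta|=(P\Delta^2)^{1/3}(P^2|\Delta|)^{1/3}\cdot1$. ∎

There are too many states to apply Lemma 1 directly. However, a state with old positions behaves locally like a state of a smaller cache, and the other states are few.

Fix positive integers $a_1,\dots,a_{L-1}$, and divide time into consecutive *$k$-blocks* of length $a_k$. A node is *$k$-slow* if at least $L-k$ elements of its set $J$ precede the current $k$-block. A nonempty set $J$ is *compact* if, for every $i<|J|$, its $i$th oldest element is at distance less than $a_{L-i}$ from $\max J$. There are at most $n\prod_ka_k$ compact sets.

**Lemma 2 (Decomposition by age).** *Let $N$ be the number of states in $\mathcal S$ with compact $J$. Let $m_k$ be the expected number of $k$-blocks in which the run visits a $k$-slow decision of $\mathcal S$. Then*
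$$V(\mathcal S)\le\operatorname{sd}(f)\Big[2+(\sqrt2N\log_22n)^{1/3}+\sum_{k=1}^{L-1}\sqrt{m_k}\sum_{j=0}^kA_j(a_k)\Big].$$

*Proof.* Suppose a node is not $k$-slow for any $k$. For $i<|J|$, the $i$th oldest element then lies in the current $(L-i)$-block. So $J$ is empty or compact.

Apply the second bound of Lemma 1 to the first $\lceil\log_2n\rceil$ decisions of each compact state in $\mathcal S$. A run enters at most $n$ noninitial states, so their later decisions receive at most two visits in expectation. The same holds for the decisions of the initial state. By the first bound of Lemma 1, these two groups contribute at most $2\operatorname{sd}(f)$.

For the slow nodes, fix $j\le k$ and a $k$-block $I$. Call a position *old* if it precedes $I$. During $I$, the set of old cached positions can only shrink. Start a segment at the first decision of $\mathcal S$ in $I$ with exactly $L-j$ old positions, if there is one. End it with the first step that evicts an old position, halts, or finishes $I$. As $j$ and $I$ vary, these segments cover all $k$-slow decisions of $\mathcal S$.

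Condition on the signs before a segment. The segment is then a $(j,w)$-program on $I$. This program stores only the positions in $I$, replays the conditioned part of $I$ while ignoring its signs, and outputs the value of $h$ at the end of the segment. Hence, conditionally,
$$\mathbb E\sum_{\rm segment}|h_t-h_{t-1}|\le A_j(a_k)\Big(\mathbb E\sum_{\rm segment}(h_t-h_{t-1})^2\Big)^{1/2}.$$
For fixed $j,k$, the segments are disjoint and their expected number is at most $m_k$. Cauchy–Schwarz bounds their total by $A_j(a_k)\sqrt{m_k}\operatorname{sd}(f)$. ∎

**Lemma 3 (Variation of a program).** $A_L(n)\le4^{L+1}(w\log_22n)^{1/3}\,n^{(1-3^{-L})/2}$.

*Proof.* Lemma 1 gives $A_0(n)\le\sqrt2$. For $L\ge1$, use induction and Lemma 2 with $a_k=\lceil n^{3^{k-L}}\rceil$. Then
$$N\le w\,2^{L-1}n^{3(1-3^{-L})/2},\qquad m_k\,a_k^{1-3^{-k}}\le2n\,a_k^{-3^{-k}}\le2n^{1-3^{-L}}.$$
The coefficient of $(w\log_22n)^{1/3}n^{(1-3^{-L})/2}$ is therefore at most
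$$2+2^{L/3}+\sqrt2\sum_{k<L}\sum_{j\le k}4^{j+1}\le2+2^{L/3}+\tfrac{16\sqrt2}9\,4^L\le4^{L+1}.\qquad∎$$

### A.2 Proof of Theorem 1

**Reduction to signs.** Draw two independent copies $\zeta_t^\pm$ of each token, and use $\zeta_t=\zeta_t^{\omega_t}$. Let $\Omega$ collect all the copies. Given $\Omega$, the cache is determined by $J_t$ and the signs at its positions.

If a step changes the cache without keeping the new token, it leaves a free slot. Put $t$ in that slot as a flagged dummy, and drop it at the next change. The cache is now an $(L,2^{L+1})$-program. With $b$ side bits, add the current position at every step to obtain an $(L+1,2^{L+b+1})$-program.

Let $f$ be a square-integrable function of $S_n$, and put $\Gamma=V/\operatorname{sd}(f\mid\Omega)$. The unused copy of token $t$ is independent of $f$, so
$$\mathbb E[f\varphi_t(\zeta_t)]=\mathbb E\big[f\,\omega_t\big(\varphi_t(\zeta_t^+)-\varphi_t(\zeta_t^-)\big)\big].$$
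Also $\mathbb E[f\omega_t\mid\Omega]=\mathbb E[(h_t-h_{t-1})\omega_t\mid\Omega]$. With $\kappa=\max_t|\varphi_t(\zeta_t^+)-\varphi_t(\zeta_t^-)|$, this gives
$$\Big|\mathbb E\Big[f\sum_t\varphi_t(\zeta_t)\Big]\Big|\le\mathbb E\big[\kappa\,\Gamma\operatorname{sd}(f\mid\Omega)\big].\tag{3}$$

Take $f=\mathbb E[\sum_t\varphi_t(\zeta_t)\mid S_n]$. The left side of (3) is $\operatorname{Var}f$, while $\kappa\le2$ and $\mathbb E\operatorname{sd}(f\mid\Omega)\le\operatorname{sd}(f)$. Bounding $\Gamma$ by Lemma 3 proves the theorem. ∎

### A.3 Proof of Corollary 1

For regression, apply the reduction conditionally on $\theta$ and the regressors. Thus $\Omega=(\theta,(x_t,y_t^+,y_t^-)_t)$.

**Lemma 4 (Accuracy requires variation).** *There is $n\in[T/4,T/2]$ such that, for $f$ equal to the first coordinate of $\hat\theta_n$,*
$$T/\mathcal E\le C\ell^2(1+\mathbb E\Gamma^2).$$

*Proof.* We follow the proof of the van Trees inequality. Choose $n$ with $\mathbb E(f-\theta_1)^2\le C\mathcal E/T$. Put $\varphi_t=x_{t,1}\epsilon_t/\sigma^2$ and $\psi=(\Sigma^{-1}\theta)_1$.

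The posterior score $\sum_{t\le n}\varphi_t-\psi$ has mean zero given $x_{1:n},y_{1:n}$. Combining this with (3) and $\mathbb E\operatorname{Var}(f\mid\Omega)\le\mathbb E(f-\theta_1)^2$ gives
$$1=\mathbb E[\theta_1\psi]=\mathbb E\Big[f\sum_t\varphi_t\Big]+\mathbb E[(\theta_1-f)\psi]\le C\sqrt{\mathcal E/T}\,\Big(\sqrt{\mathbb E\kappa^2\Gamma^2}+1\Big).$$
Lemma 1 gives $\Gamma^2\le T$, and the $\varphi_t$ have exponential tails. Splitting at $\kappa=C\ell$ yields $\mathbb E\kappa^2\Gamma^2\le C\ell^2\,\mathbb E\Gamma^2+1$. ∎

Now take a Transformer with eviction. Its memory at time $t$ consists of $y_t$, the side bits, and the entries cached before $z_t$ is processed. Expand each entry into a tree whose root is its position and whose subtrees are the entries from which it was computed. A layer-$r$ tree has at most $(L+1)^{r-1}$ vertices.

The resulting forest, together with $t$, contains at most $L'=(L+1)^D$ positions. This set gains only the current position at each step. Given the regressors, the entries are determined by the responses at these positions and the shape of the forest. The shape has at most $(L'+1)^{L'}$ values, since each possible vertex is either absent or names one of the positions.

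The Transformer is therefore a cache of $L'$ tokens with $b+\lceil L'\log_2(L'+1)\rceil$ side bits. Lemmas 3 and 4 and Equation (1) prove the corollary. ∎

## B Case 2: full statements and proofs

Write $q=L-m$ and $c=p+1-2m$, so that $\gamma=c/(3^q+p)$. Since $L>p$, we have $q\ge2$ and $3^q\ge p$. It follows that $3^{q-1}\gamma\le1\le3^q\gamma$. The left side of (2) is thus $\gamma(3^q-1)/2+m$, which verifies (2).

Put $k_*=\lceil p/2\rceil$. We have $q\ge k_*+1$ for odd $p$ and $q\ge k_*+2$ for even $p$. In both cases,
$$1\le k_*\le L-1,\qquad 3^{k_*}\ge p/2,\qquad(3^{k_*}+2)\gamma\le1.\tag{4}$$

### B.1 Proof of Theorem 2

An accurate state is useful only for a small set of parameters. We use this to reduce the count $N$ in Lemma 2, and we use small regret to control the inaccurate states.

Put $G=T^\gamma$. We may assume $G\ge2$ and $\mathcal E\le G$, since otherwise the claim is trivial or follows from (1). The first assumption gives $3^L\le C\ell$, so factors $C^L$ are at most $\ell^C$. By Lemma 4, it suffices to prove
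$$\mathbb E\Gamma^2\le\ell^C\,T/G.\tag{5}$$

**A belief that looks ahead.** Set $\tau=\lceil T/G^2\rceil\le T/2$ and $\bar r^2=\sigma^2/(4\tau)$. From the cache at time $t\le n$, simulate $\tau$ further steps with fresh data generated by the parameter $\hat\theta_t$. Let $\theta_t^*$ be the simulated expectation of $\tau^{-1}\sum_{s=1}^\tau\hat\theta_{t+s}$, projected onto the ball of radius $\bar r$ around $\hat\theta_t$. If that expectation is undefined, take $\theta_t^*=\hat\theta_t$. This is a function of $(t,S_t,x_{1:t})$.

Suppose $\|\hat\theta_t-\theta\|\le\bar r$. The likelihood ratio of the simulated data to the true data has second moment
$$\big(1-2\|\hat\theta_t-\theta\|^2/\sigma^2\big)^{-\tau/2}\le2.$$
Projection does not increase the distance to $\theta$. Cauchy–Schwarz and Jensen's inequality therefore give
$$\|\theta_t^*-\theta\|^2\le\frac2\tau\,\mathbb E\Big[\sum_{s=1}^\tau\|\hat\theta_{t+s}-\theta\|^2\,\Big|\,\theta,x_{1:t},y_{1:t}\Big].\tag{6}$$

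**Classes of states.** Given $\Omega$, classify each noninitial program state by its beliefs at its entry time $t$. Call it *far* if $\|\hat\theta_t-\theta\|>\bar r$. Otherwise, put it in $\mathcal S_\xi$, where $\xi\in\{1,4,16,\dots\}$ is the smallest value with
$$\|\theta_t^*-\theta\|^2\le\xi G/T.$$
For such a state, $\|\theta_t^*-\theta\|\le2\bar r$. Hence $\xi\le CG$, and there are $O(\ell)$ classes.

The initial state contributes at most $\sqrt2$ to $\Gamma$. By Markov's inequality, the expected number of far states entered is at most $\mathcal E/\bar r^2\le CT/G$. Each visits at most two decisions in expectation. By Lemma 1, their contribution to $\Gamma$ has second moment at most $CT/G$.

For $\mathcal S_\xi$, apply Lemma 2 with
$$a_k=\min\{\lceil G^{3^k}\rceil,T\}\quad(k\ne k_*),\qquad a_{k_*}=\lceil(G/\xi)^{3^{k_*}}\rceil.$$

**Compact states.** Fix a program state. Its belief $\theta_t^*$ depends only on the regressors and on at most $L$ responses, whose positions and signs are fixed. Given these data, $\theta$ is Gaussian with precision $\Sigma^{-1}+\sigma^{-2}\sum_sx_sx_s^\top$, summed over those positions. The maximum of its density has expectation at most $CL^{p/2}$.

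The state therefore belongs to $\mathcal S_\xi$ with probability at most $CL^{p/2}(\xi G/T)^{p/2}$. Summing over compact states and using (2) and (4),
$$\mathbb EN\le\ell^C\,T\,\xi^{p/2-3^{k_*}}\Big(\frac GT\Big)^{p/2}\prod_{k=1}^{L-1}\min\{G^{3^k},T\}\le\ell^C\Big(\frac TG\Big)^{3/2}.$$
Thus $\mathbb EN^{2/3}\le\ell^CT/G$.

**Slow nodes.** By Lemma 3, it remains to show that
$$\mathbb E[m_k]\,a_k^{1-3^{-k}}\le CT/G\qquad(1\le k<L).\tag{7}$$
If $a_k=T$, no position precedes the only block, so $m_k=0$. For the other $k\ne k_*$, use $m_k\le2T/a_k$ and $a_k\ge G^{3^k}$.

For $k_*$, divide time into windows of length $\tau$. Call a window *marked* if the run enters a state of $\mathcal S_\xi$ during it. We claim that the expected number $W$ of marked windows is at most $16T/(\tau\xi)$.

This is immediate for $\xi=1$. For $\xi>1$, apply (6) at the first entry in each marked window. Its left side exceeds $\xi G/(4T)$, and each time step is charged by at most two windows. Hence $W\xi G/(4T)\le4\mathcal E/\tau\le4G/\tau$, as claimed.

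A window meets at most $\tau/a_{k_*}+2$ of the $k_*$-blocks. The state held at its end visits at most two more decisions in expectation. Since (4) gives $a_{k_*}\le\tau$,
$$\mathbb Em_{k_*}\le(\tau/a_{k_*}+4)\,W\le\frac{CT}{\xi\,a_{k_*}}.$$
Together with $a_{k_*}\ge(G/\xi)^{3^{k_*}}$, this proves (7). The triangle inequality in $L^2$, over all classes and levels, now gives (5). ∎

### B.2 Construction for Proposition 1

We may assume $L\le m+\lceil\log_3\log T\rceil$, because $T^\gamma$ is already bounded at that size.

**Tokens as registers.** Divide time into intervals according to a fixed schedule. Each interval carries one instruction, which assigns a value to one of the registers $0,\dots,L-1$. An instruction with $M$ possible values receives $M$ steps. To execute it, keep the token whose offset in the interval encodes the new value, and evict the register's previous token.

The cached positions reveal every register and whether the current instruction has been executed. The new value can thus be any function of the registers.

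It can also be one of two such functions, chosen using a fresh token and fresh randomness. Make the choice at the earlier of the two offsets. If that token was not kept, keep the token at the later offset. The time of the choice is predictable, so the token it uses is a fresh observation.

**Storing the belief.** Put $d=\lceil\gamma\log_2T\rceil$, and run stages $\nu=0,\dots,\lfloor\frac{1-\gamma}2\log_2T\rfloor$. The identity $c(1-\gamma)=\gamma(3^q-1+2m)$, with $c\ge2$ and $2m\le3^q-1$, gives
$$\max\{\nu,\ c\nu-md\}\le d(3^q-1)/2.\tag{8}$$

The belief $\hat\theta$ starts at zero, and we predict $x_{t+1}^\top\hat\theta$. In stage $\nu$, its coordinates are multiples of $2^{-\nu}$ in $[-\ell,\ell]$. Each takes $\nu+h$ bits, where $h=\lceil\log_24\ell\rceil$.

Each of the $m$ registers $q,\dots,L-1$ stores two coordinates. Order the bits of the remaining $c-1$ coordinates by significance. The first $md$ bits also go to these registers, $d$ to each. The rest go to register $q-1$, and they number at most $(( c-1)\nu-md)_++2h$.

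**Updating a coordinate.** Write $\nu=\beta_0+\dots+\beta_{q-1}$ with $0\le\beta_k\le3^kd$, filling lower levels first. This is possible by (8). Put $B_k=2^{\beta_k}$. In stage $\nu$, update each coordinate $i$ in turn through the following cascade of reports.

A report $\rho_0$ is a random sign. Given a fresh token, its mean is $x_i(y-x^\top\hat\theta)/\ell^3$, clipped to $[-1,1]$. To produce $\rho_{k+1}$, register $k$ resets a counter and adds $B_k^2$ independent reports $\rho_k$ to it. The counter is then divided by $B_k$ and rounded without bias to an adjacent integer. Counters are clipped to $[-6\ell B_k,6\ell B_k]$.

The new coordinate is $\hat\theta_i+\ell^32^{-\nu}\rho_q$, projected onto $[-\ell,\ell]$. Write it to register $0$, and then copy it to its permanent places. The predictor reads it from register $0$ during the copying. Given the registers, every instruction has at most two possible outcomes, so it can be executed as above.

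**Accuracy.** Condition on $\theta\in[-\ell,\ell]^p$, and first ignore the clipping of counters. Gaussian tails give
$$|\ell^3\,\mathbb E\rho_0-(\theta_i-\hat\theta_i)|\le1/T.$$
Moreover, $\mathbb E\rho_{k+1}=B_k\,\mathbb E\rho_k$. The centered report $\rho_k$ is sub-Gaussian with variance proxy $1+k/4$, because normalized summation preserves the proxy and rounding adds at most $1/4$.

Outside an event of probability $T^{-\omega(1)}$, every partial sum at level $k$ is therefore within $\ell B_k$ of its mean, and every $\rho_q$ is within $\ell$ of its mean.

By induction, each coordinate has error at most $4\ell^42^{-\nu}$ during stage $\nu$ and at most $2\ell^42^{-\nu}$ after it. The first bound gives $|\mathbb E\rho_k|\le5\ell$ for all $k\le q$, so no counter is clipped. The exceptional events, including $\theta\notin[-\ell,\ell]^p$, contribute $o(1)$ to $\mathcal E$.

**Duration.** For each coordinate, the counter in register $k$ is written at most $2\cdot4^\nu/\prod_{j<k}B_j^2$ times.

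If $B_k>1$, all lower levels are full, so this number is $2\cdot4^\nu2^{-(3^k-1)d}$. The register has at most $C\ell^32^{3^kd}$ values. For $k=q-1$, this follows from (8), since
$$\beta_{q-1}+((c-1)\nu-md)_+=\max\{\nu,c\nu-md\}-d(3^{q-1}-1)/2\le3^{q-1}d.$$

If $B_k=1$, the counter is written only twice. These writes, and the at most $L$ instructions that store the new coordinate, each have at most $C\ell^32^d4^\nu$ values.

Stage $\nu$ therefore lasts at most $CL\ell^32^d4^\nu$ steps, with squared error at most $C\ell^84^{-\nu}$ per step. After the last stage, the squared error is at most $C\ell^8T^{\gamma-1}$. Summing gives $\mathcal E\le CL\ell^{12}T^\gamma$, and (1) completes the proof. ∎

## C Case 3: full statements and proofs

### C.1 Proof of Theorem 3

By (1), some $n\in[\sqrt T,T]$ has $\mathbb E\|\hat\theta_n-\hat\theta_n^{\rm Bayes}\|^2=o(1/n)$. The ridge formula and the inverse-Wishart moments give
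$$\hat\theta_n^{\rm Bayes}-\theta=\frac1n\sum_{s\le n}x_s\epsilon_s+o_{L^2}(n^{-1/2}).$$
Thus $F=n(\hat\theta_n-\theta)$ satisfies $\mathbb E\|F-\sum_sx_s\epsilon_s\|^2=\delta n$ with $\delta\to0$.

Use $\Omega$ and the signs of §A.3. Put $h_t=\mathbb E[F\mid\Omega,\omega_{1:t}]$, which is a function of $(\Omega,t,S_t)$. Put $v_s=x_s(\epsilon_s^+-\epsilon_s^-)/2$. The martingale $M_t=h_t-\sum_{s\le t}\omega_sv_s$ has expected quadratic variation at most $\delta n$. For an independent uniform time $t\in(n/2,n]$,
$$\mathbb E\|M_t-M_{t-\tau}\|^2\le2\delta\tau\qquad(\tau\le n/2).$$

**Information at each scale.** Fix a large integer $K$, and take $T$ large enough that $\delta\le1/K$. For $\tau=K^i\le n/2$, define
$$\mathcal G_i=\sigma(\Omega,t,\omega_{1:t-\tau}),\qquad U_i=\sum_{t-\tau<s\le t-\tau/K}\omega_sv_s.$$
Let $[U_i]$ be the cell containing $U_i$ in a grid of mesh $\sqrt{\tau/K}$.

The vector $h_t-h_{t-\tau}$ is known from $(\mathcal G_i,S_t)$ and estimates $U_i$ with mean squared error at most $C\tau/K$. An integer vector with bounded second moment has bounded entropy. Hence $H([U_i]\mid\mathcal G_i,S_t)\le C$.

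By the law of large numbers and Lindeberg's theorem, the conditional law of $U_i/\sqrt\tau$ given $\mathcal G_i$ converges in probability to $\mathcal N(0,\frac{\sigma^2}2(1-\frac1K)I_p)$ as $i\to\infty$. This limit gives each rescaled cell mass at most $CK^{-p/2}$. So $H([U_i]\mid\mathcal G_i)\ge\frac p2\log K-C$ for all $i$ above some $i_0(K)$.

Given $\mathcal G_i$, the signs in $(t-K^i,t-K^{i-1}]$ thus have mutual information at least $\frac p2\log K-C$ with $S_t$. The chain rule yields
$$H(S_t\mid\mathcal G_i)\ge(i-i_0)\Big(\frac p2\log K-C\Big).\tag{9}$$

**Capacity at each scale.** Given $\mathcal G_i$, the cache is specified by the surviving subset of $J_{t-K^i}$ and by the signs and ages of its younger tokens. Here the age of position $s$ is $\alpha_s=t-s+1$. Fix $\eta>0$, and code ages with weights proportional to $\alpha^{-1-\eta}$. This gives
$$H(S_t\mid\mathcal G_i)\le C_\eta L+(1+\eta)\,\mathbb E\sum_{s\in J_t:\ \alpha_s\le K^i}\log\alpha_s.\tag{10}$$

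Divide (9) and (10) by $i(i+1)\log K$, and sum over $1\le i\le\log_K(n/2)$. Each token contributes at most $1+\eta$, because $u\sum_{i\ge\max\{u,1\}}\frac1{i(i+1)}\le1$ for $u=\log_K\alpha_s$. Therefore
$$\Big(1+\eta+\frac{C_\eta}{\log K}\Big)L\ge\Big(\frac p2-\frac C{\log K}\Big)\big(\log\log T-O_K(1)\big).$$
Let $T\to\infty$, then $K\to\infty$, and then $\eta\to0$. ∎

### C.2 Construction for Proposition 2

**Lemma 5 (Simulating an additive state).** *Let $N_t\in\mathbb Z^p$ with $N_0=0$. Suppose that $N_t-N_{t-1}$ is a function of $(t,N_{t-1},x_t,y_t)$ and the seed, and that its coordinates are bounded by $(\log T)^5$. For large $T$, a cache of $C_1p\log\log T$ tokens determines $N_t$ at every $t\le T$.*

*Proof.* Put $M=\lceil40p\log_2\log T\rceil$. Level $k$ has blocks of length $\tau_k=M2^{2^k}$, up to the first level $\bar k$ with $2^{2^{\bar k}}\ge T$. Let $c_k(t)$ be the last multiple of $\tau_k$ strictly before $t$.

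Each block of level $k<\bar k$ has a *record* consisting of two vectors modulo $Q_k$, the least power of two above $4\tau_{k+1}(\log T)^5$:

- For $k\ge1$, the block containing $t$ records $N_{c_k(t)}$ and $N_{c_{k+1}(t)}$.
- The level-$0$ block ending at $t$ records $N_{c_0(t+1)}=N_t$ and $N_{c_1(t+1)}$.

Assign disjoint sets of residue classes modulo $M$ to the levels. Keeping one token from a class in a level-$k$ block encodes $2^k$ bits. Since $\log_2Q_k\le2^{k+1}+6\log_2\log T$, level $k$ needs at most $2p(3+6\cdot2^{-k}\log_2\log T)$ classes. These numbers sum to at most $M$.

The cache holds all tokens of the current level-$0$ block. At each level, it also holds the record of the previous block and the part of the current record written so far. This takes at most $4M$ tokens.

We claim that the previous records determine every $N_{c_k(t)}$. Treat a missing record, including that of level $\bar k$, as recording $N_0=0$. The times recorded at level $k$ are within $2\tau_{k+1}$ of the first time recorded at level $k+1$. So the residues can be lifted uniquely, working from the top level down.

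Level $0$ now supplies $N_{c_0(t)}$ and $N_{c_1(t)}$. For $k\ge1$, either $c_{k+1}(t)=c_k(t)$, or $c_{k+1}(t)$ is the second time in the previous level-$k$ record. This proves the claim.

The tokens of the current level-$0$ block then give $N_t$. At the end of that block, all current records are known. Keep exactly those of its tokens that encode them, and drop the superseded records. This maintains the cache as described. ∎

Start from $\hat\theta_0=0$. Obtain $u_t$ from $\hat\theta_{t-1}+x_t(y_t-x_t^\top\hat\theta_{t-1})$ by clipping each coordinate to $[-\ell^3,\ell^3]$ and rounding it without bias to a multiple of $1/\ell$. Let $\hat\theta_t$ be the projection of $t^{-1}\sum_{s\le t}u_s$ onto $[-\ell,\ell]^p$. Lemma 5 applies to $N_t=\ell\sum_{s\le t}u_s$.

Clipping and the event $\theta\notin[-\ell,\ell]^p$ contribute $O(T^{-2})$ to each mean squared error. Apart from these,
$$u_t-\theta=x_t\epsilon_t+(x_tx_t^\top-I_p)(\theta-\hat\theta_{t-1})+\text{rounding error}.$$
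Given $\theta$, the three terms are orthogonal martingale differences. Hence $e_t=\mathbb E\|\hat\theta_t-\theta\|^2$ satisfies
$$e_t\le\frac{p\sigma^2+p/\ell^2}t+\frac{p+1}{t^2}\sum_{s<t}e_s+O(T^{-2}).$$
The product $\prod_t(1+(p+1)/t^2)$ converges, so $\sum_{s\le t}e_s\le C\log2t$. Substituting this back and summing gives $\mathcal E\le p\sigma^2\log T+O(1)$. By (1), the predictor $x_{t+1}^\top\hat\theta_t$ has regret $O(1)$. ∎
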